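# A short proof of consistency for Cox regression estimators based on catalytic priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalytic priors stabilize a Cox regression by supplementing the observed sample with down-weighted synthetic data. Li and Huang (2023) derived two estimators from this idea and proved that, with $n$ subjects and $p$ covariates, both have squared error $O_p(p/n)$ when $p^2/n\to0$. In this work, we give one short proof that covers both estimators. Each objective function equals the log partial likelihood, plus a linear term, minus a remainder that is nonnegative near the true coefficient. The remainder therefore has to be estimated at one point only. We also prove directly the required bound on the partial likelihood, which the original argument takes from earlier work. The proof holds under weaker conditions, and its last step leads to a short proof of the accompanying stability theorem.

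## 1 Introduction

The Cox model (Cox 1972) relates a censored survival time to $p$ covariates while leaving the baseline hazard unspecified. Its coefficients are usually estimated by maximizing the partial likelihood (Cox 1975), which can be erratic unless the sample size $n$ is much larger than $p$.

Catalytic priors (Huang et al. 2020) counter this instability by adding $M$ synthetic observations of total weight $\tau$. Li and Huang (2023) carried the construction over to the Cox model and obtained the *catalytic-regularized estimator* (CRE) and the *weighted mixture estimator* (WME). Their main theorem states that both have squared error $O_p(p/n)$ if $\tau=O(p)$ and $p^2/n\to0$.

The existing proof treats the estimators in turn. It bounds increments of the synthetic terms uniformly over a shrinking sphere, once for the CRE and twice for the WME, and checks each time that the constants do not depend on the radius. For the partial likelihood itself, it appeals to the proof of Theorem 4.2 of Bradic et al. (2011).

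We observe that these increments need not be estimated. Once a linear term is removed, the synthetic data can only lower the objective function near the true coefficient, so it is enough to know how much they lower it *at* the true coefficient. This paper makes three contributions.

(1) We prove consistency of both estimators by one argument, in which the synthetic data enter only through two sample means.

(2) We prove the quadratic bound on the partial likelihood from a third-moment inequality and the variance formula for counting-process integrals. The regularity conditions are needed only on a neighborhood that may shrink with $n$.

(3) As a by-product, we shorten the proof that the CRE is stable against the randomness of the synthetic data, and lower the required order of $M$ from $p^2$ to $p$.

Section 2 recalls the model and the estimators, Section 3 states the results, and Section 4 closes with a discussion. Appendix A describes related work. The whole consistency proof is in Appendix B and does not rely on the later appendices.

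## 2 Review of the model and estimators

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The quantities $p$, $M$, $\tau$ and $\beta_0$ may vary with $n$, while constants may not.

### 2.1 Cox model and partial likelihood

We observe independent triplets $(X_i,Y_i,\delta_i)$, $i\le n$, where $Y_i=\min(T_i,C_i)\le\xi_U$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. Given $X_i\in\mathbb R^p$, the survival time $T_i$ is independent of the censoring time $C_i$ and has hazard $h_0(t)e^{\beta_0^\top X_i}$. The cumulative baseline hazard $H_0$ is fixed, with $H_0(\xi_U)<\infty$. Time integrals run over $[0,\xi_U]$ unless indicated otherwise.

Let $\Lambda_i(t)=\mathbf 1\{Y_i\ge t\}$, and write $x^{\otimes0}=1$, $x^{\otimes1}=x$, $x^{\otimes2}=xx^\top$. Define
$$
S^{(k)}(\beta,t)=\frac1n\sum_{i=1}^n\Lambda_i(t)X_i^{\otimes k}e^{\beta^\top X_i},\qquad S=S^{(0)}.
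$$
Up to an additive constant, the log partial likelihood is
$$
Q(\beta)=\sum_{i=1}^n\delta_i\{\beta^\top X_i-\log S(\beta,Y_i)\}.
$$
Let $\mathbb E_{\beta,t}$ denote expectation when $X$ is drawn from $X_1,\dots,X_n$ with probabilities proportional to $\Lambda_i(t)e^{\beta^\top X_i}$. Write $\mu(t)$ and $V(t)$ for the mean and covariance of $X$ under $\mathbb E_{\beta_0,t}$, taken to be zero if nobody is at risk. The empirical information matrix is
$$
\widehat\Sigma=\int V(t)S(\beta_0,t)\,dH_0(t).
$$

### 2.2 Estimators based on synthetic data

Let $(X_j^*,Y_j^*)$, $j\le M$, be uncensored synthetic observations, and let $\tau>0$. Given a constant surrogate hazard $h_0^+>0$, the CRE $\widehat\beta_{CR}$ maximizes
$$
F_{CR}(\beta)=Q(\beta)+\frac\tau M\sum_{j=1}^M\left\{\beta^\top X_j^*-h_0^+Y_j^*e^{\beta^\top X_j^*}\right\}.
$$
The WME $\widehat\beta_{WM}$ maximizes the partial likelihood of the pooled sample, in which each synthetic subject has weight $\tau/M$. Up to an additive constant, its logarithm is
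$$
F_{WM}(\beta)=\sum_{i=1}^n\delta_i\left\{\beta^\top X_i-\log (S+S^*)(\beta,Y_i)\right\}+\frac\tau M\sum_{j=1}^M\left\{\beta^\top X_j^*-\log (S+S^*)(\beta,Y_j^*)\right\},
$$
where $S^*(\beta,t)=\frac{\tau}{nM}\sum_j\mathbf 1\{Y_j^*\ge t\}e^{\beta^\top X_j^*}$. Exponential and log-sum-exp functions are convex, so $Q$, $F_{CR}$ and $F_{WM}$ are concave on $\mathbb R^p$.

## 3 Theoretical properties

### 3.1 Consistency

We impose one condition on each of the two samples.

**Condition 1.** There are a constant $K\ge1$ and radii $r=r_n\in(0,1]$ such that the following event $\mathcal E_n$ has probability tending to one: $\widehat\Sigma\succeq I/K$, and
$$
1/K\le S(\beta,t)\le K,\qquad \|S^{(2)}(\beta,t)\|\le K\qquad\text{for all }\|\beta-\beta_0\|\le2r,\ t\in[0,\xi_U].
$$

**Condition 2.** The synthetic observations are i.i.d. copies of $(X^*,Y^*)$. The coordinates of $X^*$ have mean zero and variance one, $\mathbb E e^{\beta_0^\top X^*}$ is bounded by a constant, and $0\le Y^*\le\xi_U$.

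If the synthetic distribution is fitted to the observed data, Condition 2 is read conditionally on those data.

**Theorem 1 (Consistency of CRE and WME).** *Suppose Conditions 1 and 2 hold and $\tau\le cp$ for a constant $c$. If $p/(nr^2)\to0$ and $p^2=O(nM)$, then both estimators exist with probability tending to one, and for any choice of maximizers,*
$$
\|\widehat\beta_{CR}-\beta_0\|^2=O_p(p/n),\qquad\|\widehat\beta_{WM}-\beta_0\|^2=O_p(p/n).
$$

Taking $r$ constant gives Theorem 6 of Li and Huang (2023), in the following form.

**Corollary 2.** *Suppose the following statements hold with positive constants $r_0,c_0,c_1,c_2,B_1,\xi_L$.*

(a) *For $k=0,1,2$, there are functions $s^{(k)}$ such that $\|S^{(k)}-s^{(k)}\|\to0$ in probability, uniformly over $\|\beta-\beta_0\|<r_0$ and $t\in[0,\xi_U]$. On this set, $\|s^{(k)}\|\le c_0$ and $s^{(0)}\ge1/c_0$.*

(b) *The matrix $\Sigma=\int\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}(\beta_0,t)\,dH_0(t)$ satisfies $\Sigma\succeq I/c_1$.*

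(c) *$\|\beta_0\|\le c_2$.*

(d) *The synthetic observations are i.i.d., with $\xi_L\le Y^*\le\xi_U$. The coordinates of $X^*$ have mean zero, variance one and absolute value at most $B_1$, and coordinates $2,\dots,p$ are independent.*

*If $\tau\le cp$ and $p^2/n\to0$, then the conclusion of Theorem 1 holds for every sequence $M\ge1$.*

Statements (a)–(d) are contained in Conditions 1–4 of Li and Huang (2023, Appendix H). Those conditions also include equicontinuity of the $s^{(k)}$, an upper bound on $\Sigma$, and a moment bound on the observed covariates. We do not need to assume these.

**Remark 3.** Allowing the radius to shrink matters. Condition 1 implies $r^2p=O(\log^2n)$, so the fixed-radius hypotheses (a) and (b) can hold only if $p=O(\log^2n)$. In contrast, there are bounded designs for which Theorem 1 applies with $r=p^{-1/2}$ throughout the range $p^2/n\to0$. Appendix D verifies both claims.

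### 3.2 Stability

Now hold the observed data fixed, and let $\widehat\beta_\infty$ maximize the expectation of $F_{CR}$ over the synthetic data.

**Theorem 4 (Stability of CRE).** *Suppose (d) holds with all $p$ coordinates independent, and $\|\widehat\beta_\infty\|\le L$. There is a constant $C=C(B_1,L,h_0^+,\xi_L,\xi_U)$ such that for every $x\in(0,1)$, with probability at least $1-Cx^{-1}\sqrt{p/M}$, the CRE exists and $\|\widehat\beta_{CR}-\widehat\beta_\infty\|\le x$.*

In particular, if $M>C^2p/\varepsilon^2$, then $\|\widehat\beta_{CR}-\widehat\beta_\infty\|^2\le C^2p/(\varepsilon^2M)$ with probability at least $1-\varepsilon$. Theorem 5 of Li and Huang (2023) gives this rate when $M$ exceeds a multiple of $p^2$. Its proof also uses independence of all coordinates and the bound on $\widehat\beta_\infty$.

## 4 Discussion

The WME looks harder to analyze than the CRE because the synthetic subjects enter the risk sets. However, enlarging a risk set only decreases the corresponding factor of the partial likelihood, and this is the direction that a consistency proof needs. For both estimators, the synthetic data tilt the objective function linearly and cost $O_p(\tau)$ at $\beta_0$. The partial likelihood has curvature of order $n$, so this cost adds $O_p(\tau/n)$ to the squared error.

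The bounds involving $\tau$ hold sample by sample. Theorem 1 therefore also covers a weight selected from $(0,cp]$ by cross-validation or any other data-dependent rule.

## References

Andersen, P. K. & Gill, R. D. (1982), 'Cox's regression model for counting processes: a large sample study', *Ann. Statist.* **10**, 1100–1120.

Bradic, J., Fan, J. & Jiang, J. (2011), 'Regularization for Cox's proportional hazards model with NP-dimensionality', *Ann. Statist.* **39**, 3092–3120.

Cox, D. R. (1972), 'Regression models and life-tables', *J. R. Stat. Soc. B* **34**, 187–202.

Cox, D. R. (1975), 'Partial likelihood', *Biometrika* **62**, 269–276.

Fleming, T. R. & Harrington, D. P. (1991), *Counting Processes and Survival Analysis*, Wiley.

Hjort, N. L. & Pollard, D. (1993), 'Asymptotics for minimisers of convex processes', arXiv:1107.3806.

Huang, D., Stein, N., Rubin, D. B. & Kou, S. C. (2020), 'Catalytic prior distributions with application to generalized linear models', *Proc. Natl. Acad. Sci. U.S.A.* **117**, 12004–12010.

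Kakade, S. M., Shamir, O., Sridharan, K. & Tewari, A. (2009), 'Learning exponential families in high-dimensions: strong convexity and sparsity', arXiv:0911.0054.

Koltchinskii, V. & Mendelson, S. (2015), 'Bounding the smallest singular value of a random matrix without concentration', *Int. Math. Res. Not.* **2015**, 12991–13008.

Kuchibhotla, A. K. (2018), 'Deterministic inequalities for smooth M-estimators', arXiv:1809.05172.

Ledoux, M. & Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Lerasle, M. & Roche, A. (2026), 'Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design', arXiv:2609.34757.

Li, W. & Huang, D. (2023), 'Bayesian inference on Cox regression models using catalytic prior distributions', arXiv:2312.01411. Numbering follows the December 2024 version.

Li, W. & Huang, D. (2024), 'Regularization using synthetic data for high-dimensional inference', arXiv:2407.04194. Numbering follows the July 2026 version.

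Liu, S., Ayoub, A., Sentenac, F., Tan, X. & Szepesvári, C. (2024), 'Almost free: self-concordance in natural exponential families and an application to bandits', arXiv:2410.01112.

## Appendix A. Related literature

Our arguments draw on three lines of work.

The first is regularization by synthetic data. The estimators and their rates are due to Li and Huang (2023). The two sample means used below, and the use of $\log(1+x)\le x$ on a ratio of risk-set sums, also appear in their proof. What we add is the one-sided decomposition in Lemma 5, which replaces their three uniform increment bounds. The requirement $p^2=O(nM)$ appears for logistic regression in Li and Huang (2024, Theorem 2).

The second is the asymptotic theory of the partial likelihood. The martingale approach is that of Andersen and Gill (1982). Bradic et al. (2011) developed it in growing dimension, and the convergence of $\widehat\Sigma$, which we reprove for Corollary 2, is part of their Lemma 4.1. Expanding $\log S$ as a cumulant generating function follows Hjort and Pollard (1993); see also Kuchibhotla (2018, Section 4). Controlling a third moment through nearby exponential moments is familiar from exponential families (Kakade et al. 2009, Liu et al. 2024).

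The third is convex estimation. Lemma 7 is a standard localization argument, close to Hjort and Pollard (1993, Lemma 2). Lerasle and Roche (2026) apply such localization to the Poisson loss, which has the same form as the penalty of the CRE. In Appendix C, we prove a weighted version of the norm-recoverability property of Huang et al. (2020), in the spirit of the small-ball method of Koltchinskii and Mendelson (2015).

## Appendix B. Proof of Theorem 1 and Corollary 2

We state three lemmas, deduce the two results, and then prove the lemmas. Define
$$
\bar X^*=\frac1M\sum_{j=1}^MX_j^*,\qquad W=\frac1M\sum_{j=1}^Me^{\beta_0^\top X_j^*}.
$$

**Lemma 5 (Synthetic data).** *Suppose $\mathcal E_n$ occurs, $\tau\le n$, and all $Y_j^*\in[0,\xi_U]$. Then each $F\in\{F_{CR},F_{WM}\}$ can be written as*
$$
F(\beta)=Q(\beta)+\tau\beta^\top\bar X^*-R(\beta)+\text{constant},
$$
*where $R(\beta)\ge0$ for $\|\beta-\beta_0\|\le r$, and $R(\beta_0)\le C\tau(1+W)$ with $C=C(K,h_0^+,\xi_U)$.*

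**Lemma 6 (Observed data).** *Suppose Condition 1 holds and $p/n\to0$. Then $U=\nabla Q(\beta_0)$ satisfies $\|U\|=O_p(\sqrt{np})$, and with probability tending to one,*
$$
Q(\beta_0+v)-Q(\beta_0)\le U^\top v-\frac n{8K}\|v\|^2\qquad\text{for all }\|v\|\le\frac r{24K^3}.
$$

**Lemma 7 (Localization).** *Let $F:\mathbb R^p\to\mathbb R$ be concave. Suppose that, for some $b,g\in\mathbb R^p$, $D\ge0$ and $\lambda,\rho>0$,*
$$
F(b+v)-F(b)\le g^\top v+D-\lambda\|v\|^2\qquad\text{for all }\|v\|\le\rho.
$$
*If $d=\|g\|/\lambda+\sqrt{D/\lambda}$ is less than $\rho$, then $F$ attains its maximum, and every maximizer is within distance $d$ of $b$.*

*Proof of Theorem 1.* Since $r\le1$, we have $p/n\to0$, and hence $\tau\le n$ for large $n$. By Lemmas 5 and 6, with probability tending to one, either objective function satisfies
$$
F(\beta_0+v)-F(\beta_0)\le(U+\tau\bar X^*)^\top v+R(\beta_0)-\frac n{8K}\|v\|^2\qquad\text{for all }\|v\|\le\frac r{24K^3}.
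$$
Condition 2 gives $\mathbb E\|\bar X^*\|^2=p/M$ and $\mathbb EW=O(1)$. By Markov's inequality, the quantity $d$ of Lemma 7 is
$$
d=O_p\left(\sqrt{\frac pn}+\frac pn\sqrt{\frac pM}\right)=O_p\left(\sqrt{\frac pn}\right)=o_p(r).
$$
Lemma 7 therefore applies with probability tending to one and gives the result. ∎

*Proof of Corollary 2.* Take $r=\min(1,r_0/3)$ and $K=2\max(1,c_0,c_1)$. The bounds on $S$ and $S^{(2)}$ in Condition 1 follow from (a). At $\beta_0$ we have $VS=S^{(2)}-(S^{(1)})^{\otimes2}/S$. On the region where $S\ge1/K$ and $\|S^{(1)}\|\le K$, this is a Lipschitz function of $(S,S^{(1)},S^{(2)})$, with a constant depending only on $K$. Thus (a) gives $\|\widehat\Sigma-\Sigma\|=o_p(1)$, and (b) completes Condition 1.

Bounding the first coordinate of $X^*$ by $B_1$ and applying Hoeffding's lemma to the others gives $\mathbb Ee^{\beta_0^\top X^*}\le\exp(c_2B_1+c_2^2B_1^2/2)$, so Condition 2 holds. Finally, $p^2/n\to0$ implies both growth requirements of Theorem 1. ∎

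*Proof of Lemma 5.* For the CRE, take $R(\beta)=\frac\tau M\sum_jh_0^+Y_j^*e^{\beta^\top X_j^*}$. It is nonnegative, and $R(\beta_0)\le h_0^+\xi_U\tau W$.

For the WME, the decomposition holds with the constant $\tau\log K$ and
$$
R(\beta)=\sum_{i=1}^n\delta_i\log\left\{1+\frac{S^*}{S}(\beta,Y_i)\right\}+\frac\tau M\sum_{j=1}^M\log\left\{K(S+S^*)(\beta,Y_j^*)\right\}.
$$
For $\|\beta-\beta_0\|\le r$, every logarithm is nonnegative because $KS\ge1$. At $\beta_0$ we have $S^*\le\tau W/n\le W$. Hence the first term is at most $K\tau W$, and the second is at most $\tau K(K+W)$. ∎

*Proof of Lemma 6.* For a unit vector $u$, the successive derivatives of $\log S(\beta,t)$ in the direction $u$ are the cumulants of $Z=u^\top X$ under $\mathbb E_{\beta,t}$. In particular,
$$
U=\sum_i\delta_i\{X_i-\mu(Y_i)\},\qquad J:=-\nabla^2Q(\beta_0)=\sum_i\delta_iV(Y_i).
$$

**First step: the third derivative.** Suppose $\mathcal E_n$ occurs and $\|\beta-\beta_0\|\le r$. Since $r|Z|\le e^{rZ}+e^{-rZ}$,
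$$
\mathbb E_{\beta,t}|Z|^3\le\frac{u^\top\{S^{(2)}(\beta+ru,t)+S^{(2)}(\beta-ru,t)\}u}{r\,S(\beta,t)}\le\frac{2K^2}r.
$$
The third cumulant is the third central moment, so its absolute value is at most $8\,\mathbb E_{\beta,t}|Z|^3\le16K^2/r$. As $Q$ has at most $n$ terms, Taylor's theorem gives
$$
Q(\beta_0+v)-Q(\beta_0)\le U^\top v-\frac12v^\top Jv+\frac{3K^2n}{r}\|v\|^3\qquad\text{for all }\|v\|\le r.\tag{1}
$$

**Second step: the first two derivatives.** Consider the counting-process martingales
$$
m_i(t)=\delta_i\mathbf 1\{Y_i\le t\}-\int_0^t\Lambda_ie^{\beta_0^\top X_i}\,dH_0.
$$
We use the standard variance formula (Fleming and Harrington 1991, Chapter 2): for predictable vector- or matrix-valued processes $G_i$,
$$
\mathbb E\Big\|\sum_i\int G_i\,dm_i\Big\|_F^2=\mathbb E\int\sum_i\|G_i\|_F^2\,\Lambda_ie^{\beta_0^\top X_i}\,dH_0\tag{2}
$$
whenever the right side is finite. The definitions of $\mu$ and $\widehat\Sigma$ give
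$$
U=\sum_i\int(X_i-\mu)\,dm_i,\qquad J-n\widehat\Sigma=\sum_i\int V\,dm_i.
$$
Multiply both integrands by the predictable indicator $\chi(t)=\mathbf 1\{S(\beta_0,t)\le K,\ \|V(t)\|\le K^2\}$. This changes nothing on $\mathcal E_n$, because $V\preceq S^{(2)}/S$. In the two cases, the integrand on the right of (2) equals $n\chi S\operatorname{tr}V$ and $n\chi S\operatorname{tr}(V^2)$, and both are at most $K^5np$. Therefore
$$
\|U\|=O_p(\sqrt{np}),\qquad\|J-n\widehat\Sigma\|_F=O_p(\sqrt{np})=o_p(n).
$$
It follows that $J\succeq nI/(2K)$ with probability tending to one. For $\|v\|\le r/(24K^3)$, the last term of (1) is at most $n\|v\|^2/(8K)$, which proves the lemma. ∎

*Proof of Lemma 7.* If $d<\|v\|\le\rho$, then $\lambda\|v\|^2>\lambda d\|v\|\ge\|g\|\|v\|+D$, so $F(b+v)<F(b)$. The closed convex set $\{F\ge F(b)\}$ contains $b$ and misses this shell, so it lies in the closed ball of radius $d$ about $b$. It is thus compact, and the continuous function $F$ attains its global maximum there. ∎

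## Appendix C. Proof of Theorem 4

Write $b=\widehat\beta_\infty$ and $w=h_0^+Y^*e^{b^\top X^*}$, and let $\mathbb P_M$ denote the average over the synthetic sample. Hoeffding's lemma gives $\mathbb Ee^{v^\top X^*}\le e^{B_1^2\|v\|^2/2}$ for all $v$. Hence each fixed moment of $w$, of $1/w$, and of $|u^\top X^*|$ with $\|u\|=1$ is bounded by a constant.

**First step: a deterministic bound.** Let $\phi(z)=e^z-1-z$ and $g=(\mathbb P_M-\mathbb E)[(1-w)X^*]$. The definition of $b$ gives $\nabla Q(b)=-\tau\mathbb E[(1-w)X^*]$. By concavity of $Q$,
$$
F_{CR}(b+v)-F_{CR}(b)\le\tau\left\{g^\top v-\mathbb P_M[w\,\phi(v^\top X^*)]\right\}.
$$
On $[0,\infty)$, the function $\psi(s)=\phi(-s)$ is convex and increasing, with $\psi(0)=0$. Moreover, $\phi(z)\ge\psi(|z|)$. Setting $a=\min(w,1)$, we get $w\phi(z)\ge a\psi(|z|)\ge\psi(a|z|)$. Jensen's inequality now yields
$$
F_{CR}(b+v)-F_{CR}(b)\le\tau\left\{g^\top v-\psi\big(\mathbb P_M[a|v^\top X^*|]\big)\right\}.\tag{3}
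$$

**Second step: weighted norm recovery.** For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$
1=\{\mathbb E(u^\top X^*)^2\}^2\le\mathbb E[a|u^\top X^*|]\cdot\mathbb E[|u^\top X^*|^3/a].
$$
The last factor is bounded, so $\mathbb E[a|u^\top X^*|]\ge2\kappa$ for a constant $\kappa\in(0,1)$.

For i.i.d. integrable vectors $Z_j$ and independent uniform signs $\sigma_j$, the symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give
$$
\mathbb E\sup_{\|u\|\le1}\Big|(\mathbb P_M-\mathbb E)|u^\top Z|\Big|\le4\,\mathbb E\Big\|\frac1M\sum_j\sigma_jZ_j\Big\|.
$$
For $Z=aX^*$, the right side is at most $4\sqrt{p/M}$. Thus, outside an event of probability at most $4\kappa^{-1}\sqrt{p/M}$, we have $\mathbb P_M[a|v^\top X^*|]\ge\kappa\|v\|$ for all $v$.

Since $\psi(s)\ge s^2/3$ on $[0,1]$, the right side of (3) is then at most $\tau\{g^\top v-\kappa^2\|v\|^2/3\}$ for $\|v\|\le1$. Lemma 7 with $D=0$ gives the conclusion whenever $3\|g\|/\kappa^2\le x$. Finally, $\mathbb E\|g\|^2\le B_1^2\,\mathbb E(1-w)^2\,p/M$, and Markov's inequality completes the proof. ∎

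## Appendix D. Details of Remark 3

**The radius restricts the dimension.** Suppose $\mathcal E_n$ occurs and subject $i$ is at risk at time $t$. Evaluating $S\le K$ at distance $r$ from $\beta_0$ in the direction of $X_i$ gives $n^{-1}e^{\beta_0^\top X_i+r\|X_i\|}\le K$. Summing over the risk set yields $\mathbb E_{\beta_0,t}e^{r\|X\|}\le nK^2$. The function $x\mapsto\cosh\sqrt x$ is convex and increasing, so Jensen's inequality gives $r^2\operatorname{tr}V(t)\le\log^2(2nK^2)$. Consequently,
$$
p/K\le\operatorname{tr}\widehat\Sigma\le KH_0(\xi_U)\,r^{-2}\log^2(2nK^2).
$$

**An example with $r=p^{-1/2}$.** Let the $X_i$ be i.i.d., with independent coordinates of mean zero, variance one and absolute value at most $B$. Assume $\|\beta_0\|\le c_2$, $C_i=\xi_U$, $H_0(\xi_U)>0$ and $p^2/n\to0$. For $\|\beta-\beta_0\|\le2r$ we have $|(\beta-\beta_0)^\top X_i|\le2B$, so it suffices to check Condition 1 at $\beta_0$.

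Put $\widetilde X_i=(1,X_i^\top)^\top$ and $A(t)=n^{-1}\sum_i\Lambda_i(t)e^{\beta_0^\top X_i}\widetilde X_i^{\otimes2}$. Then $A(\xi_U)\preceq A(t)\preceq A(0)$. By Hoeffding's lemma, each fixed moment of $e^{\beta_0^\top X_1}$, and of $u^\top\widetilde X_1$ with $\|u\|=1$, is bounded. Hence $\|\mathbb EA(0)\|=O(1)$, and $\mathbb E\|A-\mathbb EA\|_F^2=O(p^2/n)$ at both endpoints.

Since $\mathbb E(u^\top\widetilde X_1)^2=1$, the Cauchy–Schwarz and Chebyshev inequalities give
$$
\mathbb E\left[(u^\top\widetilde X_1)^2\,\mathbf 1\{|\beta_0^\top X_1|\le L\}\right]\ge\tfrac12
$$
for a large constant $L$. When $|\beta_0^\top X_1|\le L$, the weight $e^{\beta_0^\top X_1}\mathbb P(Y_1\ge\xi_U\mid X_1)$ is bounded away from zero. The smallest eigenvalue of $\mathbb EA(\xi_U)$ is therefore bounded away from zero as well.

Thus, with probability tending to one, the eigenvalues of all the matrices $A(t)$ lie between two positive constants. At $\beta_0$, the diagonal blocks of $A(t)$ are $S$ and $S^{(2)}$, and the Schur complement of the first block is $VS$. Condition 1 follows, and both growth requirements of Theorem 1 follow from $p^2/n\to0$.
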